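\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\es}{\emptyset}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Strong Consistency of Spectral Clustering\\ on Hierarchical Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recursive bi-partitioning of a network by the signs of the Fiedler vector of its unnormalized Laplacian. Lei, Li and Lou proved that this method is strongly consistent on sparse, multiscale hierarchical stochastic block models, by means of an entrywise bound on the Fiedler vector. We give a short proof of that bound, quoting only Weyl's inequality and the matrix Bernstein inequality. We condition on the edges that the lower levels of the hierarchy add to a two-block model. This leaves noise on a single scale, and a maximum principle shows that the added edges do no harm. The proof also gives a stronger theorem. It needs no degree variation condition, as Lei, Li and Lou conjectured, and it needs only lower bounds on the within-community probabilities, which answers a question of Bhaskara et al.
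\end{abstract}

\section{Introduction}\label{sec:intro}

Communities in a network are often nested. A university divides into schools, departments and research groups, and two members of one group may be far more likely to interact than two people who only share a school. A common way to recover such a hierarchy is to work from the top down. One splits the network by the signs of the Fiedler vector of its Laplacian, and then treats each part in the same way.

The binary tree models of \cite{clauset,balakrishnan} provide a setting in which this procedure can be analyzed. The guarantee of \cite{balakrishnan} applies to dense networks. Sparse networks were treated in \cite{li,lei} for an algorithm based on the adjacency matrix, with a balanced tree and connection probabilities of a common order. Lei, Li and Lou \cite{lll} then covered networks that are at once sparse, unbalanced and multiscale. Their main result, \cite[Theorem 3.1]{lll}, is an $\ell_\infty$ perturbation bound for the Fiedler vector under a density gap condition and a degree variation condition. Its proof uses the full eigenstructure of the population Laplacian and the general $\ell_{2\to\infty}$ perturbation theory of \cite{lei}.

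In this paper, we prove that theorem directly, in about two pages. The degree variation condition is not used, and the tree below its first split plays no role.

The argument rests on two observations: (1) after conditioning on a suitable random subgraph, the noise is no larger than in a two-block model; and (2) whatever this subgraph is, the conditional mean of the Laplacian has the same Fiedler vector, and the same lower bound on its eigengap holds in both the $\ell_2$ and the $\ell_\infty$ norm. What remains is a few lines of the leave-one-out method of \cite{zhong,abbe}, which was adapted to Laplacians in \cite{lei,deng}. Section \ref{subsec:comparison} describes the sources of these ideas.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $\one$ for the all-ones vector, $e_i$ for the $i$-th coordinate vector, and $b_{ij}=e_i-e_j$. The $\ell_p$ norm of a vector is $\|\cdot\|_p$, and the spectral norm of a matrix is $\|\cdot\|$. A symmetric matrix $S$ with $S\one=0$ maps $\one^\perp$ to itself. A \emph{Fiedler pair} of $S$ consists of its smallest eigenvalue on $\one^\perp$ and a corresponding unit eigenvector in $\one^\perp$, called a \emph{Fiedler vector}. For a graph Laplacian, this is the pair denoted by $(\lambda_{n-1},u_{n-1})$ in \cite{lll}.

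\section{The Hierarchical Stochastic Block Model}\label{sec:model}

\subsection{Model formulation}
Let $A$ be the adjacency matrix of a random graph on $[n]$ whose entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. Loops do not affect the Laplacian, so we take $A_{ii}=P_{ii}=0$.

The general Binary Tree Stochastic Block Model (BTSBM) is specified by a binary tree $\T$ with $K\ge2$ leaves, whose root $\es$ has children $0$ and $1$. Each node $s$ carries a probability $p_s$ and a nonempty set $\G_s$ of $n_s$ vertices. Here $\G_\es=[n]$, and the sets at the two children of an internal node $s$ partition $\G_s$. For $i\ne j$ we have $P_{ij}=p_s$, where $s$ is the deepest node with $i,j\in\G_s$. The model is \emph{weakly assortative} if $p_s$ strictly increases from parent to child.

We use only one feature of this model. There are a partition of $[n]$ into nonempty sets $\G_0,\G_1$ and a number $g>0$ such that, for all $i\ne j$,
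\begin{equation}\label{eq:split}
P_{ij}\ \begin{cases}
=p_\es & (i\in\G_0,\ j\in\G_1),\\
\ge p_\es+g/n_s & (i,j\in\G_s,\ s\in\{0,1\}).
\end{cases}
\end{equation}
Indeed, weak assortativity gives $P_{ij}\ge p_s$ within $\G_s$, so \eqref{eq:split} holds with
\begin{equation}\label{eq:g}
g=\min\{n_0(p_0-p_\es),\ n_1(p_1-p_\es)\}.
\end{equation}

\subsection{The population Laplacian}
The unnormalized Laplacian and its population version are
\[
L=\diag(A\one)-A=\sum_{i<j}A_{ij}b_{ij}b_{ij}^\top,\qquad L^*=\E[L]=\sum_{i<j}P_{ij}b_{ij}b_{ij}^\top .
\]
Let $(\lambda,u)$ be a Fiedler pair of $L$, and define the unit vector $u^*\perp\one$ by
\[
u^*_i=\begin{cases}
\sqrt{n_1/(n_0n)} & (i\in\G_0),\\
-\sqrt{n_0/(n_1n)} & (i\in\G_1).
\end{cases}
\]
The next result contains all that we need to know about $L^*$. It is proved in Section \ref{subsec:proof_pop}.

\begin{thm}\label{thm:pop}
Assume \eqref{eq:split}. Then $L^*u^*=np_\es u^*$. Moreover, for every $x\perp\one$, the vector $z=x-(x^\top u^*)u^*$ satisfies
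\begin{align}
x^\top(L^*-np_\es I)x&\ge g\|z\|_2^2,\label{eq:gap2}\\
\|(L^*-np_\es I)x\|_\infty&\ge g\|z\|_\infty.\label{eq:gapinf}
\end{align}
\end{thm}

By \eqref{eq:gap2}, $(np_\es,u^*)$ is a Fiedler pair of $L^*$, and all other eigenvalues of $L^*$ on $\one^\perp$ are at least $np_\es+g$. For the BTSBM this is known from \cite{balakrishnan}. Inequality \eqref{eq:gapinf} is a form of the classical discrete maximum principle.

\section{Consistency of Recursive Spectral Clustering}\label{sec:theory}

\subsection{Criterion for consistency}
The first split is \emph{strongly consistent} if the signs of $u$ produce exactly the partition $\{\G_0,\G_1\}$, with probability tending to one. This follows once $u$ or $-u$ is at $\ell_\infty$ distance less than $\min_i|u_i^*|$ from $u^*$. Setting $\rho=\max\{n_0/n_1,\,n_1/n_0\}$, we have
\begin{equation}\label{eq:rho}
\sqrt n\,\|u^*\|_\infty=\rho^{1/2},\qquad \sqrt n\,\min_i|u^*_i|=\rho^{-1/2}.
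\end{equation}
For each internal node $s$, the subgraph induced on $\G_s$ is again a BTSBM. A result on the first split therefore extends, by a union bound, to all splits of the hierarchy, provided its hypotheses hold at each of them. As in \cite{lll}, we do not study stopping rules.

\subsection{Main results}\label{subsec:main}

\begin{thm}[$\ell_\infty$ perturbation]\label{thm:main}
Consider a weakly assortative general BTSBM, and fix $r>0$. Suppose that the density gap condition
\begin{equation}\label{eq:density}
\min\{n_0(p_0-p_\es),\ n_1(p_1-p_\es)\}\ge C\sqrt{(n_0p_0+n_1p_1)\log n}
\end{equation}
holds with $C=51\rho\sqrt{r+5}$. Then, with probability at least $1-n^{-r}$,
\[
\sqrt n\,\|u\sign(u^\top u^*)-u^*\|_\infty<\min\{\sqrt{n_0/n_1},\sqrt{n_1/n_0}\}.
\]
\end{thm}

\begin{rem}[The theorem of Lei, Li and Lou]
Theorem 3.1 of \cite{lll} asserts the same inequality with probability at least $1-(10K+4)n^{-r}$. It assumes \eqref{eq:density} with a constant $C$ depending on $r$ and on $\xi=\max_{s\in\T}n/n_s$, which is taken to be bounded. It also assumes the degree variation condition
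\begin{equation}\label{eq:variation}
\bigl(n(\underline p_*-p_\es)\bigr)^4\ge C(n\bar p^*)^3\log n,
\end{equation}
where $n\underline p_*$ and $n\bar p^*$ are the smallest and largest expected degrees. Since $\rho\le\xi$, Theorem \ref{thm:main} contains that result, with $C=51\xi\sqrt{r+5}$. It also confirms the conjecture, made in the concluding section of \cite{lll}, that \eqref{eq:variation} is an artifact of the proof.
\end{rem}

We deduce Theorem \ref{thm:main} from the following bound, which does not refer to a tree.

\begin{thm}[Perturbation rates]\label{thm:rate}
Assume \eqref{eq:split}, fix $r>0$, and set
\[
\sigma=\sqrt{18(r+5)(np_\es+g)\log n},\qquad \eps=\sigma/g.
\]
If $\eps\le1/12$, then with probability at least $1-n^{-r}$ the vector $u$ is unique up to sign, and
\[
\|u\sign(u^\top u^*)-u^*\|_2\le2\eps,\qquad
\|u\sign(u^\top u^*)-u^*\|_\infty\le5\eps\|u^*\|_\infty .
\]
\end{thm}

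\begin{rem}[Sparse and multiscale networks]\label{rem:sparse}
Let $c=2592(r+5)$. The hypothesis $\eps\le 1/12$ reads $g^2\ge c(np_\es+g)\log n$, and it holds whenever
\[
g\ge\sqrt{c\,np_\es\log n}+c\log n .
\]
Expected degrees of order $\log n$ and of order $n$ may thus occur in the same network. We have not optimized the constants.
\end{rem}

\begin{rem}[Nonhomogeneous block models]
Bhaskara et al.\ \cite{bhaskara} consider two communities of equal size, with crossing probability $q$ and arbitrary internal probabilities in $[p,\bar p]$. They prove strong consistency when $\bar p/(p-q)$ is bounded and $n(p-q)$ exceeds a large multiple of $\sqrt{n\bar p\log n}+\log n$. In their Section 2.4 they ask whether the upper bound $\bar p$ can be removed. It can. Take $p_\es=q$, $g=n(p-q)/2$ and $r=1$ in Theorem \ref{thm:rate}. By Remark \ref{rem:sparse}, recovery is exact with probability at least $1-1/n$ once $n(p-q)$ exceeds a universal multiple of $\sqrt{nq\log n}+\log n$, for any internal probabilities in $[p,1]$.
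\end{rem}

\subsection{The difficulty with multiscale networks}
A perturbation argument compares the noise $\|L-L^*\|$ with the eigengap $g$. The noise is at least the largest fluctuation of a degree. A single leaf community of linear size with $p_s=1/2$ already makes it of order at least $\sqrt n$, while $g$ may be of order $\log n$. The remedy in \cite{lll} is to embed $u^*$ in a larger eigenspace with a wider gap, bound the perturbation of that space row by row, and then extract the Fiedler vector from it. Condition \eqref{eq:variation} is what makes the wider gap large enough.

\subsection{Proof ideas}
We reduce the noise instead. The network can be generated as the union of two independent graphs. The first is the two-block model that has equality in \eqref{eq:split}. The second, $H$, supplies the surplus edges inside $\G_0$ and $\G_1$. Once we condition on $H$, its edges are present with probability one and contribute no variance.

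\begin{lem}\label{lem:cond}
Assume \eqref{eq:split}. Then $A$ can be realized jointly with a random graph $H$ so that the following holds. Given $H$, the entries $A_{ij}$, $i<j$, are independent, their means satisfy \eqref{eq:split} with the same $\G_0,\G_1,p_\es,g$, and
\[
\max_i\sum_{j\ne i}\Var(A_{ij}\mid H)\le np_\es+g .
\]
\end{lem}

The conditional means have no block structure inside $\G_0$ or $\G_1$, but Theorem \ref{thm:pop} requires none. We may therefore take $L^*$ to be the conditional mean of $L$, and then $\|L-L^*\|\le\sigma$ with high probability. Leaving out one vertex at a time shows that $\|(L-L^*)u\|_\infty\le2\sigma\|u\|_\infty$. Inequality \eqref{eq:gapinf} converts this into the desired bound on $u$.

\subsection{Comparison with previous work}\label{subsec:comparison}
To our knowledge, the only earlier proof of the multiscale theorem is that of \cite{lll}. Besides the full eigenstructure of $L^*$, it involves a separate $\ell_2$ theorem based on two auxiliary graphs, a pigeonhole choice of eigenspace, and control of the rotation that aligns this space with its sample version. It then verifies the five assumptions of \cite[Theorem 2.6]{lei}, using further lemmas from that paper. None of these steps is needed here, and the entrywise estimate is proved in full.

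The closest precedent for Lemma \ref{lem:cond} is also in \cite{lll}, where the network is thinned to a two-block model in order to bound one eigenvalue from below. We use the same comparison, but we keep the surplus edges and condition on them, so that it applies to the eigenvector as well. Writing a random graph as a union of independent ones is a standard device. Viewing extra edges as fixed insertions comes from the study of semirandom models \cite{feige}, and \cite{bhaskara} already allows a limited number of edges of probability one.

Our leave-one-out step follows \cite{zhong,abbe,lei,deng}. For Laplacians, this method gives the sharp recovery threshold in the symmetric two-block model \cite{deng}, and it underlies the result of \cite{bhaskara} quoted above. Neither of these results covers the sparse multiscale setting. Eigengaps of Laplacians in the $\ell_\infty$ norm were used in \cite{boedihardjo}, building on \cite{damle}. It is shown there that for a general graph the $\ell_\infty$ gap can be smaller than the spectral gap by a factor of order $\log n$. No such loss occurs in \eqref{eq:gapinf}, because \eqref{eq:split} bounds the weight of every internal pair from below.

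\section{Proofs of main results}\label{sec:proofs}

\subsection{Supporting lemmata}

\begin{lem}[Weyl's inequality; see Section 4.3 of \cite{horn}]\label{lem:weyl}
If $S$ and $F$ are symmetric operators on a Euclidean space, then for each $k$ the $k$-th smallest eigenvalues of $S$ and $S+F$ differ by at most $\|F\|$.
\end{lem}

\begin{lem}[Matrix Bernstein inequality; Theorem 1.6 of \cite{tropp}]\label{lem:bernstein}
Let $Z_k$ be finitely many independent $m_1\times m_2$ random matrices with $\E[Z_k]=0$ and $\|Z_k\|\le R$. Suppose that $\|\sum_k\E[Z_kZ_k^\top]\|$ and $\|\sum_k\E[Z_k^\top Z_k]\|$ are at most $V$. Then for all $t>0$,
\[
\P\Bigl(\Bigl\|\sum_kZ_k\Bigr\|\ge t\Bigr)\le(m_1+m_2)\exp\Bigl(-\frac{t^2/2}{V+Rt/3}\Bigr).
\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:pop}}\label{subsec:proof_pop}
Write $M=L^*-np_\es I$. If $x\perp\one$, then $nx_i=\sum_j(x_i-x_j)$, and so
\[
(Mx)_i=\sum_{j\in\G_s\setminus\{i\}}(P_{ij}-p_\es)(x_i-x_j)\qquad(i\in\G_s).
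\]
In particular $Mu^*=0$. Hence $Mx=Mz$ and $x^\top Mx=z^\top Mz$. Since $z$ is orthogonal to both $\one$ and $u^*$, it sums to zero on each of $\G_0$ and $\G_1$. Therefore
\[
z^\top Mz=\sum_{s=0}^1\sum_{\substack{i,j\in\G_s\\ i<j}}(P_{ij}-p_\es)(z_i-z_j)^2
\ge\sum_{s=0}^1\frac g{n_s}\sum_{\substack{i,j\in\G_s\\ i<j}}(z_i-z_j)^2=g\|z\|_2^2,
\]
which is \eqref{eq:gap2}. For \eqref{eq:gapinf}, change the sign of $x$ if necessary so that $z_i=\|z\|_\infty$ for some $i$, say $i\in\G_s$. Every difference $z_i-z_j$ is then nonnegative, so
\[
(Mz)_i\ge\frac g{n_s}\sum_{j\in\G_s}(z_i-z_j)=g\|z\|_\infty .
\]
This completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:cond}}
For $i\ne j$, let $Q_{ij}=Q_{ji}$ be the right-hand side of \eqref{eq:split}, so that $Q_{ij}\le P_{ij}\le1$. For $i<j$, take mutually independent variables
\[
B_{ij}\sim\mathrm{Bernoulli}(Q_{ij}),\qquad
H_{ij}\sim\mathrm{Bernoulli}\Bigl(\frac{P_{ij}-Q_{ij}}{1-Q_{ij}}\Bigr),
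\]
with $0/0=0$. Then $A_{ij}=\max\{B_{ij},H_{ij}\}$ vanishes with probability $1-P_{ij}$, so $A$ has the required law. Given $H$, its entries are independent, and each one is either $B_{ij}$ or the constant $1$. The second case occurs only within $\G_0$ or $\G_1$, so \eqref{eq:split} is preserved. In both cases the conditional variance is at most $Q_{ij}$, and $\sum_{j\ne i}Q_{ij}\le np_\es+g$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}
The event in the theorem is defined in terms of $A$ and $\G_0,\G_1,p_\es,g,r$ alone. It suffices to bound its probability conditionally on the graph $H$ of Lemma \ref{lem:cond}. We may thus assume from now on that, in addition to \eqref{eq:split},
\begin{equation}\label{eq:var}
\max_i\sum_{j\ne i}\Var(A_{ij})\le d:=np_\es+g .
\end{equation}

\subsubsection{Concentration}
Define the noise, and the part of it that comes from vertex $i$, by
\[
E=L-L^*=\sum_{j<k}(A_{jk}-P_{jk})b_{jk}b_{jk}^\top,\qquad
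E^{(i)}=\sum_{j\ne i}(A_{ij}-P_{ij})b_{ij}b_{ij}^\top .
\]
These two matrices annihilate $\one$ and have the same $i$-th row. Let $u^{(i)}$ be a Fiedler vector of $L-E^{(i)}$, chosen as a function of that matrix. Since $L-E^{(i)}$ involves no edge variable at $i$, the vector $u^{(i)}$ is independent of these variables. We claim that, with probability at least $1-n^{-r}$,
\begin{equation}\label{eq:event}
\|E\|\le\sigma,\qquad\|E^{(i)}\|\le\sigma,\qquad\|E^{(i)}u^{(i)}\|_2\le\sigma\|u^{(i)}\|_\infty\qquad\text{for all }i\in[n].
\end{equation}

Each of these $2n+1$ bounds follows from Lemma \ref{lem:bernstein} with $R=3$ and $V=8d$. The summands of $E$ and $E^{(i)}$ have norm at most $2$. By \eqref{eq:var}, the sum of their expected squares has quadratic form at most
\[
2\sum_{j<k}\Var(A_{jk})(x_j-x_k)^2\le4\sum_{j<k}\Var(A_{jk})(x_j^2+x_k^2)\le4d\|x\|_2^2 .
\]
For the third bound, condition on $y=u^{(i)}/\|u^{(i)}\|_\infty$. Then $E^{(i)}y$ is the sum of the independent centered vectors $Z_j=(A_{ij}-P_{ij})(y_i-y_j)b_{ij}$. They satisfy $\|Z_j\|_2\le\sqrt8\,|A_{ij}-P_{ij}|$, so both variance terms are at most $\sum_j\E\|Z_j\|_2^2\le8d$.

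As $\sigma\le g\le d$, each bound fails with probability at most $2n\exp(-\sigma^2/(18d))=2n\cdot n^{-r-5}$. The claim follows because $2n(2n+1)\le n^5$ for $n\ge2$. The rest of the proof is deterministic and assumes \eqref{eq:event}.

\subsubsection{Bounding the $\ell_2$ errors}
This step is the Davis--Kahan argument \cite{davis} for a single vector. By Theorem \ref{thm:pop} and Weyl's inequality on $\one^\perp$,
\begin{equation}\label{eq:lambda}
|\lambda-np_\es|\le\sigma,
\end{equation}
and all other eigenvalues of $L$ on $\one^\perp$ are at least $np_\es+g-\sigma$. In particular, $u$ is unique up to sign. Choose signs so that $u^\top u^*\ge0$ and $u^\top u^{(i)}\ge0$ for all $i$. This does not affect \eqref{eq:event}.

Let $(F,v)$ be either $(E,u^*)$ or $(E^{(i)},u^{(i)})$. In both cases $v$ is a Fiedler vector of $L-F$, and its eigenvalue $\theta$ is at most $\lambda+\sigma\le np_\es+2\sigma$. Write $v=\beta u+w$, where $\beta\in[0,1]$ and $w$ is orthogonal to $u$ and $\one$. Then
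\[
\|Fv\|_2=\|(L-\theta I)v\|_2\ge\|(L-\theta I)w\|_2\ge(g-3\sigma)\|w\|_2\ge\tfrac34g\|w\|_2 .
\]
Also $\|v-u\|_2^2=2(1-\beta)\le2(1-\beta^2)=2\|w\|_2^2$. Hence $\|v-u\|_2\le2\|Fv\|_2/g$, and \eqref{eq:event} gives
\begin{equation}\label{eq:l2}
\|u-u^*\|_2\le2\eps,\qquad\|u-u^{(i)}\|_2\le2\eps\|u^{(i)}\|_\infty\le\tfrac16\|u^{(i)}\|_\infty .
\end{equation}
The first inequality shows that $\alpha:=u^\top u^*$ lies in $[1-2\eps^2,1]$. Thus $\sign(u^\top u^*)=1$, and the $\ell_2$ bound is proved.

\subsubsection{Bounding the $\ell_\infty$ error}
The second inequality in \eqref{eq:l2} implies $\|u^{(i)}\|_\infty\le\frac65\|u\|_\infty$. Since $E$ and $E^{(i)}$ share their $i$-th row,
\[
|(Eu)_i|\le\|E^{(i)}u\|_2\le\|E^{(i)}u^{(i)}\|_2+\|E^{(i)}\|\,\|u-u^{(i)}\|_2\le\tfrac76\sigma\|u^{(i)}\|_\infty\le2\sigma\|u\|_\infty
\]
for every $i$. Now apply \eqref{eq:gapinf} with $x=u$, and use \eqref{eq:lambda}:
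\[
\|u-\alpha u^*\|_\infty\le\frac{\|(L^*-np_\es I)u\|_\infty}{g}=\frac{\|(\lambda-np_\es)u-Eu\|_\infty}{g}\le3\eps\|u\|_\infty .
\]
As $3\eps\le\frac14$, this forces $\|u\|_\infty\le\frac43\|u^*\|_\infty$. Consequently,
\[
\|u-u^*\|_\infty\le\|u-\alpha u^*\|_\infty+(1-\alpha)\|u^*\|_\infty\le(4\eps+2\eps^2)\|u^*\|_\infty\le5\eps\|u^*\|_\infty ,
\]
as required.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Take $g$ as in \eqref{eq:g}. Then $n_0p_0+n_1p_1\ge np_\es+g$, so \eqref{eq:density} yields
\[
\eps\le\frac{\sqrt{18(r+5)}}{C}=\frac{\sqrt{18}}{51\rho}\le\frac1{12\rho}\le\frac1{12}.
\]
By Theorem \ref{thm:rate} and \eqref{eq:rho}, with probability at least $1-n^{-r}$,
\[
\sqrt n\,\|u\sign(u^\top u^*)-u^*\|_\infty\le5\eps\rho^{1/2}\le\tfrac5{12}\rho^{-1/2}<\rho^{-1/2}.
\]
The right-hand side equals $\min\{\sqrt{n_0/n_1},\sqrt{n_1/n_0}\}$.\qed

\section{Conclusion and Discussion}
Conditioning on the surplus edges reduces the multiscale problem to one with a single scale of noise, and the maximum principle makes the resulting bound uniform over those edges. Strong consistency of the first split therefore requires only the density gap condition.

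The argument has three limits. First, it uses the equality of all crossing probabilities, which is what makes $u^*$ an eigenvector of $L^*$. Second, the surplus edges must be independent of the two-block graph, so the proof does not cover an adversary who inserts edges after seeing the network. Third, our constants are far from the sharp threshold obtained in \cite{deng} for the symmetric two-block model. Reaching that threshold would presumably call for a one-sided bound on the entries of $u$, since correct signs do not require a small $\ell_\infty$ error.

\begin{thebibliography}{99}

\bibitem{abbe}
Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020).
Entrywise eigenvector analysis of random matrices with low expected rank.
{\em The Annals of Statistics}, 48(3):1452--1474.

\bibitem{balakrishnan}
Balakrishnan, S., Xu, M., Krishnamurthy, A., and Singh, A. (2011).
Noise thresholds for spectral clustering.
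In {\em Advances in Neural Information Processing Systems}, pages 954--962.

\bibitem{bhaskara}
Bhaskara, A., Jha, A.~V., Kapralov, M., Manoj, N.~S., Mazzali, D., and Wrzos-Kaminska, W. (2024).
On the robustness of spectral algorithms for semirandom stochastic block models.
{\em arXiv:2412.14315}.

\bibitem{boedihardjo}
Boedihardjo, M., Deng, S., and Strohmer, T. (2020).
A performance guarantee for spectral clustering.
{\em arXiv:2007.05627}.

\bibitem{clauset}
Clauset, A., Moore, C., and Newman, M.~E.~J. (2008).
Hierarchical structure and the prediction of missing links in networks.
{\em Nature}, 453:98--101.

\bibitem{damle}
Damle, A. and Sun, Y. (2020).
Uniform bounds for invariant subspace perturbations.
{\em SIAM Journal on Matrix Analysis and Applications}, 41(3):1208--1236.

\bibitem{davis}
Davis, C. and Kahan, W.~M. (1970).
The rotation of eigenvectors by a perturbation. III.
{\em SIAM Journal on Numerical Analysis}, 7(1):1--46.

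\bibitem{deng}
Deng, S., Ling, S., and Strohmer, T. (2020).
Strong consistency, graph Laplacians, and the stochastic block model.
{\em arXiv:2004.09780}.

\bibitem{feige}
Feige, U. and Kilian, J. (2001).
Heuristics for semirandom graph problems.
{\em Journal of Computer and System Sciences}, 63(4):639--671.

\bibitem{horn}
Horn, R.~A. and Johnson, C.~R. (2013).
{\em Matrix Analysis}, second edition. Cambridge University Press.

\bibitem{lei}
Lei, L. (2019).
Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices.
{\em arXiv:1909.04798}.

\bibitem{lll}
Lei, L., Li, X., and Lou, X. (2020).
Consistency of spectral clustering on hierarchical stochastic block models.
{\em arXiv:2004.14531}.

\bibitem{li}
Li, T., Lei, L., Bhattacharyya, S., Van den Berge, K., Sarkar, P., Bickel, P.~J., and Levina, E. (2018).
Hierarchical community detection by recursive partitioning.
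{\em arXiv:1810.01509}.

\bibitem{tropp}
Tropp, J.~A. (2012).
User-friendly tail bounds for sums of random matrices.
{\em Foundations of Computational Mathematics}, 12(4):389--434.

\bibitem{zhong}
Zhong, Y. and Boumal, N. (2018).
Near-optimal bounds for phase synchronization.
{\em SIAM Journal on Optimization}, 28(2):989--1016.

\end{thebibliography}

\end{document}
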